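\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Causal effects from the aftermath of extremes\\ in time series with hidden confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Extreme events are often called natural experiments. This has been justified for questions about the tails: whether one series causes another, or how steeply an effect responds to a very large cause. We show that extremes also determine what the cause does at ordinary levels, and do so at almost the rate of a randomized experiment. The cause is an autoregression of order $p$, with unknown coefficients and unknown two-sided heavy-tailed noise, perturbed by a hidden confounder of moderate size. The response is an arbitrary function of $p$ consecutive values of the cause and of the hidden environment. The environment need not be stationary, mixing or finite-dimensional, and no instrument or proxy is observed. We estimate the effect of randomized interventions on the $p$ values at the rate $n^{-1/2+\eta}$, for every $\eta>0$ and every tail index $\theta$. The dose--response surface is estimated at the unconfounded minimax rate up to the same factor $n^\eta$. Identification fails for Gaussian noise, and for responses to $p+1$ consecutive values. If the confounder can react to the past of the cause, then under mild further conditions the minimax rate is exactly $n^{-1/\{(p+1)(\theta+1)+1\}}$.
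\end{abstract}

\section{Introduction}
Rivers, financial markets and the magnetosphere cannot be experimented on, and their records omit many common drivers. Extreme events offer some protection against such hidden confounding. In a heavy-tailed system a very large value usually comes from a single shock, which plays a role similar to that of an intervention.

Causal tail coefficients (CTCs) turn this observation into a method of causal discovery \citep{G21,B24}. \citet{Y25} extended them to compound responses, which aggregate several later values of the effect and can be severe although no single value is extreme. They interpret their framework as a natural experiment, and name compound causes, effects on the variance and nonstationarity as open directions.

An experiment, however, delivers much more than a causal direction. It gives the distribution of the response when the cause is set to a chosen level. For compound events the relevant levels are often moderate and sustained, whereas a CTC observes the cause only at infinity. Extremes are also scarce, so one expects any method built on them to converge slowly.

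This paper shows that both obstacles can be overcome. An extreme in an autoregressive cause decays, and after a logarithmically long time it has become a shift of ordinary, known size that is almost independent of the hidden environment. These aftermaths identify the whole causal mechanism (Theorem~\ref{thm:id}). Our main result, Theorem~\ref{thm:main}, shows that the remaining confounding bias can be cancelled to any order by combining extremes that occurred at different lags. Very moderate extremes then suffice, and the tail index disappears from the exponent of the rate. The result covers interventions on several consecutive values of the cause, effects on any feature of the response distribution, and nonstationary environments.

Section~\ref{sec:prelim} sets out the model and Section~\ref{sec:existing} reviews earlier work. Section~\ref{sec:coef} introduces the aftermath coefficient. Section~\ref{sec:est} contains the estimator, the main theorem and a test. Section~\ref{sec:sharp} examines the assumptions and finds the minimax rate under feedback. Section~\ref{sec:disc} concludes. Proofs are in the supplementary material.

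\section{Preliminaries}\label{sec:prelim}
We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the induced matrix norm. For a multi-index $\alpha$, $|\alpha|$ is its degree. Put $\X_t=(X_t,\dots,X_{t-p+1})^\top$. The cause $X$ and the response $H$ follow
\begin{align}
X_t&=a^\top\X_{t-1}+Z_t+\eps_t,\label{eq:X}\\
H_t&=g_t(\X_t,X_{t+1},\dots,X_{t+q},\eps^Y_{t+1},\dots,\eps^Y_{t+q+1})\in[0,1],\label{eq:H}
\end{align}
where $q\ge0$ is fixed. The \emph{hidden environment} $U=(Z_t,g_t)_{t\in\mathbb Z}$ consists of the confounder and the measurable response functions, with an arbitrary joint law. The sequences $(\eps_t)$ and $(\eps^Y_t)$ are i.i.d., independent of each other and of $U$.

For example, let $Y_t=G_t(X_{t-1},\dots,X_{t-p},\eps^Y_t)$ be a scalar or vector effect series, where $G_t$ may depend in any way on any number of hidden series, including $Z$. Then $H_t$ can be any $[0,1]$-valued function of $(Y_{t+1},\dots,Y_{t+q+1})$, such as a compound impact or the indicator of a Borel set. A fixed transmission delay is handled by shifting this window.

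Let $A$ be the companion matrix of $a$, let $e_1$ be the first unit vector, and put $V_t=Z_t+\eps_t$, so that $\X_t=A\X_{t-1}+e_1V_t$. We take the causal solution
\[
\X_t=\X^0_t+\xi_t,\qquad \X_t^0=\sum_{j\ge0}A^je_1\eps_{t-j},\qquad \xi_t=\sum_{j\ge0}A^je_1Z_{t-j}.
\]
The matrix $M=[e_1,Ae_1,\dots,A^{p-1}e_1]$ is triangular with unit diagonal, and
\begin{equation}\label{eq:block}
\X_t=A^p\X_{t-p}+M(V_t,\dots,V_{t-p+1})^\top .
\end{equation}

Let $H_t(x)$ be the response when $\X_t$ is set to $x\in\R^p$ and \eqref{eq:X} continues from there. Thus $H_t=H_t(\X_t)$. The target is the \emph{dose--response surface}
\[
\mu_n(x)=\frac1n\sum_{t=1}^n\bar H_t(x),\qquad \bar H_t(x)=\E[H_t(x)\mid U].
\]
For a probability density $\phi$, $\int\phi\mu_n$ is the mean response in an experiment that draws $\X_t$ from $\phi$. We observe $H_1,\dots,H_n$ and $X_t$ for $-\sqrt n\le t\le n+p$. The extra values of $X$ can be obtained by discarding $O(\sqrt n)$ responses, which changes $\mu_n$ by $O(n^{-1/2})$.

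Fix $\theta>0$, $\kappa>1$ and a compact set $\A\subset\R^p$ on which $A$ has spectral radius below one and $a_p\ne0$.

\begin{assumption}\label{as:1}
We have $a\in\A$. The noise $\eps_t$ has a density $f$ with total variation at most $\kappa$, and
\[
\kappa^{-1}\le(1+|v|)^{\theta+1}f(v)\le\kappa,\qquad v\in\R .
\]
\end{assumption}

\begin{assumption}\label{as:2}
$|Z_t|\le B$ and $|\xi_t|\le B$ for $|t|\le2n$.
\end{assumption}

Assumption~\ref{as:1} includes Student's $t$ noise. It requires neither smooth tails nor a second-order condition. We shall take $B=n^\delta$, so Assumption~\ref{as:2} holds with probability tending to one if $\sup_t\E|Z_t|^k<\infty$ for some $k>1/\delta$. It does not restrict how strongly the environment acts on the response.

\section{Existing work on causal inference from extremes}\label{sec:existing}
The CTC of \citet{G21} is $\lim_{u\to1}\E[F_Y(Y)\mid F_X(X)>u]$. \citet{P23} adjust it for observed confounders, and \citet{B24} and \citet{Y25} replace $F_Y(Y)$ by a function of finitely many later values. \citet{BP24} relate it to Granger causality when extremes propagate to the effect. \citet{LS26} study unequal tail indices, and \citet{BK26} develop the limit theory of its estimator. These results concern the presence and direction of a causal link.

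The closest work is \citet{BT26}. For independent observations, they identify the slope of a linear effect from extreme treatments, using non-extreme ``safeguard'' variables to exclude extremes of the confounder. We borrow the safeguard idea in Definition~\ref{def:coef}. Temporal structure is also known to identify effects in confounded \emph{linear} systems \citep{Ge15,T24,H25}. Nonparametric rates for time series without hidden confounding are given by \citet{L17}.

Three further ideas are relevant. Theorem~\ref{thm:id} is a form of identification at infinity \citep{C86}, which typically leads to slow, tail-dependent rates \citep{KT10}. Integrating over an exogenous shift is the large-support argument for special regressors and control functions \citep{Le00,IN09}. The equations defining our weights impose higher-order orthogonality, in the spirit of \citet{M18}. To our knowledge, the use of decayed extremes as shifts, the cancellation across lags and the resulting rates are new.

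\section{The aftermath coefficient}\label{sec:coef}
In this section $p=1$ and $U$ is stationary. A CTC fixes the lag and raises the threshold. We instead let the two grow together, so that the extreme has decayed to size $s$ when the response is read.

\begin{definition}\label{def:coef}
Let $\phi$ be bounded and integrable, and recall that $V_t=X_t-aX_{t-1}$. The \emph{aftermath coefficient} at $s\ne0$ is
\[
\Gamma_\phi(s)=\lim_{r\downarrow0}\ \limsup_{L\to\infty}\ \E\Big[\phi(X_L)H_L\ \Big|\ |a^LV_0-s|\le r,\ |V_1|\le|a|^{-L/2}\Big].
\]
\end{definition}

\begin{theorem}\label{thm:id}
Suppose that Assumption~\ref{as:1} holds, that $\E\log(1+|Z_0|)<\infty$, and that for some $\rho>0$,
\begin{equation}\label{eq:iso}
\PP(|Z_0|>v,\ |Z_1|\le\rho v)=o(v^{-\theta}),\qquad v\to\infty.
\end{equation}
Then $\Gamma_\phi(s)=\E[\phi(X_0+s)H_0(X_0+s)]$, and
\[
\int\Gamma_\phi(s)\,ds=\int\phi(x)\,\E[H_0(x)]\,dx .
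\]
Hence $a$ and the observed law determine $\E[H_0(x)]$ for almost every $x$. If $\PP(|Z_0|>v)=o(v^{-\theta})$, the observed law also determines $a$.
\end{theorem}

Condition \eqref{eq:iso} holds for every lighter-tailed confounder. It also holds for an AR(1) confounder with nonzero coefficient and tail index above $\theta/2$, which includes Model~8 of \citet{Y25} with Student's $t$ noise. For an AR(1) confounder with positive coefficient and non-negative noise, it holds for any tail index. Extremes need not propagate to the effect, so bounded and non-monotone mechanisms are allowed.

\section{Estimation and hypothesis testing}\label{sec:est}
We return to general $p$ and an arbitrary environment. A direct sample version of Definition~\ref{def:coef} would be inefficient. Extremes of size $u$ have frequency $u^{-\theta}$, and a bounded confounder can still change their probability by a relative amount of order $1/u$. This suggests a rate no better than $n^{-1/(\theta+2)}$.

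The remedy is that the same shift can be produced by an extreme in any one of $K$ blocks of past innovations. Expand the bias in the hidden values of $Z$ on these blocks. A monomial of degree less than $K$ must omit some block. It can therefore be measured, and subtracted, using episodes in which the omitted block carries the extreme and the other blocks take ordinary values.

\subsection{Nonparametric estimator}
Fix a small $\delta>0$ and set
\[
\ell=n^{2\delta},\qquad B=n^\delta,\qquad K=\lceil1/(2\delta)\rceil,\qquad N=L+pK,
\]
where $L$ is the least integer such that $\|A^j\|\le\ell^{-2}$ for all $j\ge L$ and $a\in\A$. Let $\chi:\R\to[0,1]$ be smooth, equal to one on $[-1,1]$ and zero outside $(-2,2)$. In any dimension, put $\chi_\ell(x)=\prod_i\chi(x_i/\ell)$.

Split $v\in\R^{pK}$ into consecutive blocks $v^{(1)},\dots,v^{(K)}\in\R^p$. Let $M_j=A^{(j-1)p}M$ and $T(v)=\sum_jM_jv^{(j)}$. With $\vv_t=(V_{t-L},\dots,V_{t-N+1})$, we have
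\begin{equation}\label{eq:split}
\X_t=R_t+A^LT(\vv_t),\qquad R_t=\X_t-A^L\X_{t-L}+A^N\X_{t-N},
\end{equation}
and $R_t$ involves only innovations outside $\vv_t$. Let $Q$, $P_R$ and $P_X$ be the averages over $t=1,\dots,n$ of the laws of $V_t$, $R_t$ and $\X_t$ given $U$.

\paragraph{Weights for one shift.} For $s\in\R^p$, put
\[
y(v)=\frac{T(v)-A^{-L}s}{\ell},\qquad \nu^{(j)}=M_j^{-1}A^{-L}s .
\]
Thus $\nu^{(j)}$ is the value of block $j$ that produces the shift $s$ on its own. The function
\[
\chi_{s,j}(v)=\chi_{4\ell}(v^{(j)}-\nu^{(j)})\ \prod_{i=1}^p\frac{1-\chi(v_i^{(j)}/\ell)}{m(\nu_i^{(j)})}\ \prod_{k\ne j}\chi_\ell(v^{(k)}),\qquad m(\nu)=\ell\,(|\nu|+\ell)^{-\theta-1},
\]
selects episodes in which block $j$ is extreme and near this value, while the other blocks are moderate. For $\alpha\in\mathbb N_0^{pK}$ with $|\alpha|<K$, let $j(\alpha)$ be the first block on which $\alpha$ vanishes. With $\gamma\in\mathbb N_0^p$, define
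\[
w_s(v)=\sum_{|\alpha|<K}\sum_{|\gamma|<K}\lambda_{\alpha\gamma}\,(v/\ell)^\alpha\,y(v)^\gamma\,\chi_{s,j(\alpha)}(v),
\]
where the coefficients solve the square linear system
\begin{equation}\label{eq:system}
\ell^{|\alpha'|}\int\partial^{\alpha'}\big(w_s\,y^{\gamma'}\big)\,dQ^{\otimes pK}=\1\{\alpha'=0,\ \gamma'=0\},\qquad|\alpha'|<K,\ |\gamma'|<K .
\end{equation}

\paragraph{Integrating over shifts.} Given a law $P$ and a smooth function $\psi$ on $\R^p$, let $\Pi_P\psi(x)=\chi_\ell(x)\sum_{|\gamma|<K}\lambda_\gamma(x/\ell)^\gamma$ solve
\begin{equation}\label{eq:Pi}
\ell^{|\gamma'|}\int\partial^{\gamma'}(\Pi_P\psi-\psi)\,dP=0,\qquad|\gamma'|<K.
\end{equation}
The cutoff $b=\Pi_{P_R}1$ limits the range of shifts that we need. The oracle weights are
\[
W_t=b(R_t)\int_{|s|\le3\ell}w_s(\vv_t)\,ds .
\]
The feasible weights $\hat W_t$ replace $a$ everywhere by the estimator $\hat a$ below, so that $V_t$ becomes $\hat V_t=X_t-\hat a^\top\X_{t-1}$ and $R_t$ becomes $\hat R_t$. They also replace $Q$ and $P_R$ by the empirical laws of $\hat V_t$ and $\hat R_t$. Our estimator is
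\[
\hat\mu_n(\phi)=\frac1n\sum_{t=1}^n\hat W_t\,\phi(\X_t)\,H_t .
\]
The weights depend only on the cause series, so the same weights serve all interventions and all responses.

\subsubsection{Estimating the autoregressive coefficients}
Least squares can be inconsistent, because $Z$ may be serially dependent. If $\theta>2$, let
\[
\psi(x)=(x/\ell)\,\chi_{4\ell}(x)\{1-\chi_\ell(x)\}\in\R^p,\qquad \hat\iota=\psi-\Pi_{\hat P_X}\psi,
\]
where $\hat P_X$ is the empirical law of $\X_1,\dots,\X_n$ and $\Pi$ acts componentwise. Let $\hat a$ solve $\sum_{t=1}^n\hat\iota(\X_t)(X_{t+1}-\X_t^\top\hat a)=0$.

If $\theta\le2$, let $\tau$ be the first $t\in\{1,\dots,n\}$ with $|\X_{t-1}|\le\ell$ and $|X_t|\ge n^{1/\theta}/\ell$. Define recursively $\hat a_k=(X_{\tau+k}-\sum_{j<k}\hat a_jX_{\tau+k-j})/X_\tau$ for $k=1,\dots,p$.

In both cases we replace $\hat a$ by a nearest point of $\A$. If any step of the construction is undefined, we set the weights to zero.

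\subsection{Rates of convergence and a test}
\begin{theorem}\label{thm:main}
Fix $p,q,\theta,\kappa,\A$ and $\eta>0$. If $\delta>0$ is small enough, then
\[
\sup\ \PP\Big(\Big|\hat\mu_n(\phi)-\int\phi\,\mu_n\Big|>n^{-1/2+\eta}\,\|\phi\|_2\ \Big|\ U\Big)\longrightarrow0 .
\]
The supremum is over all models \eqref{eq:X}--\eqref{eq:H} satisfying Assumption~\ref{as:1}, all realizations of $U$ satisfying Assumption~\ref{as:2} with $B=n^\delta$, and all $\phi\in L^2(\R^p)$ vanishing outside $[-B,B]^p$.
\end{theorem}

\begin{corollary}\label{cor}
Under the conditions of Theorem~\ref{thm:main}, the following hold.

(i) If $\mu_n$ has bounded $\beta$-H\"older norm on a fixed neighborhood of $x$, then $\mu_n(x)$ can be estimated with error $O_\PP(n^{-\beta/(2\beta+p)+\eta})$.

(ii) Let $\int\phi=0$, and reject non-causality when $|\hat\mu_n(\phi)|>n^{-1/2+\eta}\|\phi\|_2$. The rejection probability tends to zero uniformly over models in which the $g_t$ do not depend on their $X$ arguments. It tends to one uniformly over models with $|\int\phi\mu_n|>2n^{-1/2+\eta}\|\phi\|_2$.
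\end{corollary}

The rates $n^{-1/2}$ and $n^{-\beta/(2\beta+p)}$ cannot be improved even in an experiment with binary responses and treatments drawn from a fixed bounded density \citep[Chapter~2]{Ts09}. Hidden confounding therefore does not change the minimax exponents. Under the null hypothesis in (ii), the effect series may have arbitrary dynamics, and may itself drive $X$ through $Z$, since it can be included in $U$.

\section{The role of the assumptions}\label{sec:sharp}
\subsection{Memory and heavy tails}
Neither memory nor heavy tails suffices alone, and the number $p$ of values in the intervention is the largest possible.

\begin{proposition}\label{prop}
In each of the following settings there are two stationary models with the same law of $(X,H)$ and different dose--response surfaces, one of which is constant.

(i) Assumption~\ref{as:1} holds with any given $a$ and $f$, $|Z_t|\le1$, and the response and the intervention involve $(X_t,\dots,X_{t-p})$. This includes the memoryless case $p=0$.

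(ii) Equations \eqref{eq:X}--\eqref{eq:H} hold with any given $a\in\A$, and $(\eps_t)$ and $(Z_t)$ are standard Gaussian white noises.
\end{proposition}

\subsection{Feedback}
So far the confounder does not react to the cause. We now let $Z_t$ be any $\F_{t-1}$-measurable variable with $|Z_t|\le B$, where $\F_t=\sigma(U,\eps_r,\eps^Y_r:r\le t)$. Here $U$ consists of the $g_t$ and any other hidden variables, and is still independent of the noises. This allows feedback from the effect and state-dependent confounding. The aftermath of an extreme is then confounded again.

A rarer compound event still acts as an experiment: an extreme followed by an abrupt return to ordinary levels. The return requires extreme innovations, whose density is nearly flat, so the landing point is nearly independent of the environment.

\begin{theorem}\label{thm:fb}
Let $q=0$, fix $B>0$, and let $\phi$ be a bounded probability density with compact support. Suppose that no element of $\A$ has a zero coordinate. Consider all feedback models satisfying Assumption~\ref{as:1} in which $f$ is differentiable with $|f'(v)|\le\kappa(1+|v|)^{-\theta-2}$, where $\kappa$ is large enough to admit Student's $t_\theta$ density. Then the minimax rate for $\int\phi\mu_n$ is $1/u$, where
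\[
u=n^{1/\{(p+1)(\theta+1)+1\}} .
\]
More precisely, for a suitable fixed bump function $\omega$ centered at $e_1$, the estimator
\[
\frac{\sum_{t=1}^n\omega(\X_{t-p}/u)\,\phi(\X_t)\,H_t}{\sum_{t=1}^n\omega(\X_{t-p}/u)\,\phi(\X_t)}
\]
has error $O_\PP(1/u)$ uniformly over the class. Conversely, there is $c>0$ such that, for large $n$, every estimator has error at least $c/u$ with probability at least $1/4$ in some model of the class, even if $a$ and $f$ are known.
\end{theorem}

For an AR(1) cause with tail index $2$, feedback lowers the exponent from $1/2$ to $1/7$.

\section{Discussion and conclusion}\label{sec:disc}
For a heavy-tailed autoregressive cause, extremes are natural experiments in a quantitative sense. Their aftermaths determine the interventional distribution of compound responses at ordinary levels of the cause, with the minimax exponents of a randomized experiment. Feedback preserves identification at a polynomial cost that we have determined exactly.

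The results have limitations. Theorem~\ref{thm:main} is asymptotic, its constants may grow quickly as $\eta$ decreases, and its tuning uses $p$, $\theta$ and $\A$. We have not studied finite-sample performance, and we do not know whether the factor $n^\eta$ can be removed. Both tails of the noise must be heavy. For confounders as heavy-tailed as the noise, we have only the identification result of Theorem~\ref{thm:id}, with $a$ known. Finally, an autoregressive effect remembers the whole past of its cause, so it falls under \eqref{eq:H} only after its own dynamics have been filtered out. Proposition~\ref{prop}(i) shows that some restriction of this kind is unavoidable.

\clearpage
\setcounter{section}{0}
\renewcommand\thesection{S\arabic{section}}
\begin{center}\Large\bfseries Supplementary material\end{center}

\section{Theoretical results}
Assumption~\ref{as:1} gives
\begin{equation}\label{eq:basic}
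\int|f(v+e)-f(v)|\,dv\le\kappa|e|,\qquad|\E e^{i\zeta\eps_0}|\le\kappa/|\zeta|,\qquad\PP(|\X^0_t|>v)\le Cv^{-\theta}.
\end{equation}
The first two bounds follow from bounded variation. The third is a union bound over the terms of $\X^0_t$, since $\|A^j\|$ decays geometrically, uniformly on $\A$. It also holds for any subseries of $\X^0_t$.

\subsection{Properties of the aftermath coefficient}
\begin{proof}[Proof of Theorem~\ref{thm:id}]
Fix $0<r<|s|/4$ and put $u=|a|^{-L}$. Let $E$ be the conditioning event in Definition~\ref{def:coef}, and let $E^0=\{|a^L\eps_0-s|\le r\}$. Then $\PP(E^0)\asymp u^{-\theta}$. For $0<\lambda<r$, the symmetric difference $E\triangle E^0$ is covered by the three events
\[
\big\{\big||a^L\eps_0-s|-r\big|\le\lambda\big\},\qquad
E^0\cap\{|Z_0|>\lambda u\text{ or }|V_1|>\sqrt u\},\qquad
\{|Z_0|>\lambda u,\ |V_1|\le\sqrt u\}.
\]
The first has probability at most $C\lambda u^{-\theta}$. The second has probability $o(u^{-\theta})$ by independence. The third has probability at most
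\[
\PP(|Z_0|>\lambda u,\ |Z_1|\le\rho\lambda u)+\PP(|Z_0|>\lambda u)\,\PP(|\eps_1|\ge\rho\lambda u-\sqrt u)=o(u^{-\theta}).
\]
Since $\lambda$ is arbitrary, $\PP(E\triangle E^0)=o(\PP(E^0))$. We may therefore condition on $E^0$ in place of $E$.

Let $X'$ be the cause series with $\eps_0$ replaced by an independent copy $\eps_0'$. Then $X_L=X_L'+s+e$, where $e=a^L\eps_0-s-a^L\eps'_0$. Integrate first over $\eps_L$, which enters $X'_L$ additively and does not enter $e$, $E^0$ or $H_L(\cdot)$. By \eqref{eq:basic}, dropping $e$ changes $\E[\phi(X_L)H_L(X_L)\mid E^0]$ by at most
\[
\|\phi\|_\infty\,\E[\min(2,\kappa|e|)\mid E^0]\le\kappa r\|\phi\|_\infty+o(1).
\]
The pair $(X_L',H_L(\cdot))$ is independent of $E^0$ and has the law of $(X_0,H_0(\cdot))$. This proves the formula for $\Gamma_\phi(s)$. The integral identity follows from Fubini's theorem and the substitution $x=X_0+s$.

Finally, suppose that $\PP(|Z_0|>v)=o(v^{-\theta})$. Since $\eps_0$ is independent of $X_0-\eps_0$, we have $\PP(|X_0|>v)\ge cv^{-\theta}$ for large $v$. For every $\lambda>0$,
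\[
\PP\big(|V_1|>2\lambda v\ \big|\ |X_0|>v\big)\le\frac{\PP(|Z_1|>\lambda v)}{cv^{-\theta}}+\PP(|\eps_1|>\lambda v)\to0 .
\]
Thus $X_1/X_0\to a$ in probability given $|X_0|>v$.
\end{proof}

\subsection{Auxiliary lemmas}
Until the end of Section~\ref{sec:feasible} we condition on $U$. Then $Z_t$, $\xi_t$ and $g_t$ are deterministic and the $V_t$ are independent. All statements hold for large $n$, uniformly over the class in Theorem~\ref{thm:main}, and ``w.h.p.'' means with probability tending to one.

The constants $c,C>0$ may depend on $\delta$, and hence on $K$. The exponent $d$ may change from line to line but \emph{depends only on $p$, $\theta$ and $\A$}. In particular $\ell^d$ absorbs constants and powers of $\log n$. We take $\delta$ so small that $\ell^dn^{-1/2}\to0$ for the finitely many $d$ that occur. Compactness of $\A$ gives $L\asymp\log\ell$, with constants depending only on $\A$. Hence
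\[
\|A^{-L}\|\le\ell^d,\qquad (B/\ell)^K=\ell^{-K/2}\le n^{-1/2}.
\]
By \eqref{eq:block}, the density of $\X_t$ given $\F_{t-p}$ is at most $\kappa^p$. Put $\vartheta=\min(\theta,2)/2$, so that $\vartheta\le1$ and $\E|\X_t^0|^\vartheta\le C$.

\begin{lemma}\label{lem:conc}
Let $\psi_t$ be a function of $(\X^0_{t-k},\dots,\X^0_t)$ with $|\psi_t|\le1$, where $k\le C\log n$. Then
\[
\PP\Big(\Big|\frac1n\sum_{t=1}^n(\psi_t-\E\psi_t)\Big|>\frac{\log^2n}{\sqrt n}\Big)\le\exp(-c\log^2n).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:block} and \eqref{eq:basic}, for $j\ge p$ the $j$-step laws of the Markov chain $\X^0$ started at $x$ and $x'$ differ in total variation by at most $C\min(1,|A^j(x-x')|)$. Averaging over stationary $x,x'$ bounds the $j$th $\beta$-mixing coefficient by $C\|A^j\|^\vartheta$. Split the indices into residue classes modulo $\lceil\log^2n\rceil$. In each class, the joint law of the $\psi_t$ is within $Cn\exp(-c\log^2n)$ of the product of its marginals. Apply Hoeffding's inequality to each class and take a union bound.
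\end{proof}

The next lemma converts conditions on an average over the hidden values into a bound valid for every hidden value.

\begin{lemma}\label{lem:cal}
Let $F$ be smooth on the cube $[-B',B']^D$, and let $\pi$ be a probability measure on the cube. If $\int\partial^\alpha F\,d\pi=0$ for all $|\alpha|<K$, then $\sup|F|\le(2DB')^K\max_{|\alpha|=K}\sup|\partial^\alpha F|$, with suprema over the cube.
\end{lemma}
\begin{proof}
For $|\alpha|<K$,
\[
|\partial^\alpha F(z)|\le\int|\partial^\alpha F(z)-\partial^\alpha F(z')|\,\pi(dz')\le2DB'\max_{|\alpha'|=|\alpha|+1}\sup|\partial^{\alpha'}F|.
\]
Iterate $K$ times.
\end{proof}

\begin{lemma}\label{lem:Pi}
Let $(G_t,P)$ be $(R_t,P_R)$ or $(\X_t,P_X)$, and suppose that $\ell^{|\gamma|}\|\partial^\gamma\psi\|_\infty\le C$ for $|\gamma|\le K$. The matrix of \eqref{eq:Pi} has a bounded inverse, and $|\E(\Pi_P\psi-\psi)(G_t)|\le Cn^{-1/2}$ for $t=1,\dots,n$.
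\end{lemma}
\begin{proof}
We can write $G_t=G^0_t+r_t$, where $G^0$ is stationary with $\PP(|G_t^0|>v)\le Cv^{-\theta}$, and $r_t$ is deterministic with $|r_t|\le3B$. Hence $x/\ell\to0$ in $P$-probability. Each matrix entry is the $P$-integral of a fixed bounded continuous function of $x/\ell$, so the matrix tends to $\operatorname{diag}(\gamma!)$. The coefficients of $\Pi_P\psi$ are therefore bounded. Apply Lemma~\ref{lem:cal} to $F(z)=\E(\Pi_P\psi-\psi)(G_0^0+z)$, whose derivatives of order $K$ are $O(\ell^{-K})$, with $\pi$ the empirical law of $r_1,\dots,r_n$.
\end{proof}

\subsection{The weights reproduce a shift intervention}
\begin{lemma}\label{lem:shift}
Uniformly in $s\in\R^p$, the matrix of \eqref{eq:system} has a bounded inverse. Let $V=z+(\eps_1,\dots,\eps_{pK})$ with $|z|\le B$. Then, for every $F:\R^p\to\R$ with bounded continuous derivatives up to order $K$,
\[
\big|\E[w_s(V)\,F(A^LT(V))]-F(s)\big|\le Cn^{-1/2}\|F\|_{C^K}.
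\]
\end{lemma}
\begin{proof}
\emph{Step 1: envelopes.} If $|v-\nu|\le8\ell$ and $|v|\ge\ell$, then $|v|\asymp|\nu|+\ell$. Since $B=\sqrt\ell$, Assumption~\ref{as:1} gives
\begin{equation}\label{eq:flat}
f(v-z')\asymp m(\nu)/\ell\qquad\text{for all such $v$ and all }|z'|\le B.
\end{equation}
The same holds for the density of $Q$. Let $\bar\chi_j$ be the indicator of the support of $\chi_{s,j}$, divided by $\prod_im(\nu^{(j)}_i)$. By \eqref{eq:flat}, $\E\bar\chi_j(V)\le C$ and $\int\bar\chi_j\,dQ^{\otimes pK}\le C$. On that support
\[
\ell\,y(v)=M_j(v^{(j)}-\nu^{(j)})+\sum_{k\ne j}M_kv^{(k)},
\]
so $|y|\le C$. Consequently $\ell^{|\alpha'|}|\partial^{\alpha'}(y^{\gamma}\chi_{s,j})|\le C\bar\chi_j$ for $|\alpha'|\le K$ and $|\gamma|\le2K$.

\emph{Step 2: triangular structure.} The entry in row $(\alpha',\gamma')$ and column $(\alpha,\gamma)$ is
\[
\ell^{|\alpha'|}\int\partial^{\alpha'}\big\{(v/\ell)^\alpha\,y^{\gamma+\gamma'}\chi_{s,j}\big\}\,dQ^{\otimes pK},\qquad j=j(\alpha).
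\]
The monomial $(v/\ell)^\alpha$ involves only coordinates outside block $j$, which are at most $2\ell$ in absolute value on the support. All entries are therefore bounded.

Expand by Leibniz's rule. A term in which a nonconstant factor of the monomial survives is $o(1)$, because the measure is a product and $\int\min(|v|/\ell,2)\,Q(dv)\to0$. A term without such a factor occurs only if $\alpha'\ge\alpha$ componentwise. Order the multi-indices by degree. Up to $o(1)$, the matrix is then block triangular, with diagonal blocks
\[
\alpha!\,\Big(\int y^{\gamma+\gamma'}\chi_{s,j(\alpha)}\,dQ^{\otimes pK}\Big)_{\gamma',\gamma}.
\]

\emph{Step 3: the diagonal blocks.} Let $P$ be a polynomial of degree less than $K$ whose coefficient vector has unit length. Restrict the blocks $k\ne j$ to $|v^{(k)}|\le\ell$, an event whose probability tends to one. Restrict each coordinate of block $j$ to $[\nu+2\ell,\nu+4\ell]$ if its center $\nu=\nu_i^{(j)}$ is non-negative, and to $[\nu-4\ell,\nu-2\ell]$ otherwise. All cutoff factors in $\chi_{s,j}$ then equal one. As $v^{(j)}$ varies, $y$ covers a bounded translate of $M_j[-1,1]^p$. By \eqref{eq:flat} and compactness,
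\[
\int P(y)^2\chi_{s,j}\,dQ^{\otimes pK}\ge c\inf_{|y_0|\le C}\int_{y_0+M_j[-1,1]^p}P(y)^2\,dy\ge c .
\]
The diagonal blocks are thus uniformly positive definite. The full matrix has a bounded inverse, and $|\lambda_{\alpha\gamma}|\le C$.

\emph{Step 4: every hidden value.} For $|\gamma|<K$, put $F_\gamma(z)=\E[w_s(V)y(V)^\gamma]-\1\{\gamma=0\}$. Let $\pi$ be the empirical law of $Z_1,\dots,Z_n$. Since $Q=f*\pi$, the system \eqref{eq:system} says that $\int\partial^{\alpha'}F_\gamma\,d\pi^{\otimes pK}=0$ for $|\alpha'|<K$. By Step~1, $\E|w_s(V)|\le C$, and the derivatives of $F_\gamma$ of order $K$ are $O(\ell^{-K})$ on $[-B,B]^{pK}$. Lemma~\ref{lem:cal} gives $|F_\gamma(z)|\le C(B/\ell)^K\le Cn^{-1/2}$.

Finally, $A^LT(v)=s+\ell A^Ly(v)$ and $\|\ell A^L\|\le1/\ell$. On the support of $w_s$, Taylor's theorem gives
\[
F(A^LT(v))=F(s)+\sum_{0<|\gamma|<K}b_\gamma\,y(v)^\gamma+O(\ell^{-K}\|F\|_{C^K}),\qquad|b_\gamma|\le C\|F\|_{C^K}.
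\]
Multiply by $w_s$ and take expectations.
\end{proof}

\begin{lemma}\label{lem:oracle}
W.h.p., $\big|n^{-1}\sum_{t=1}^nW_t\phi(\X_t)H_t-\int\phi\mu_n\big|\le\ell^dn^{-1/2}\|\phi\|_2$.
\end{lemma}
\begin{proof}
Put $S_t=W_t\phi(\X_t)H_t$, and note that $\|\phi\|_1\le\ell^d\|\phi\|_2$.

\emph{Bias.} Since $L\to\infty$, $R_t$ contains the independent summands $A^{ip}M(\eps_{t-ip},\dots,\eps_{t-ip-p+1})^\top$ for $0\le i\le K+p$. These matrices are invertible, so by \eqref{eq:basic} each summand has characteristic function $O((1+|\zeta|)^{-1})$. By Fourier inversion, the density $f_t$ of $R_t$ satisfies $\|f_t\|_{C^K}\le C$.

The objects $\vv_t$, $R_t$ and $H_t(\cdot)$ depend on disjoint sets of noise variables. By \eqref{eq:split},
\[
\E S_t=\int_{|s|\le3\ell}\E\big[w_s(\vv_t)F_t(A^LT(\vv_t))\big]\,ds,\qquad
F_t(s)=\int\phi(x)\bar H_t(x)\,(bf_t)(x-s)\,dx .
\]
Derivatives in $s$ fall on $bf_t$, so $\|F_t\|_{C^K}\le C\|\phi\|_1$ without any smoothness of $\bar H_t$. Moreover, $F_t$ vanishes for $|s|>3\ell$, and $\int F_t=\E b(R_t)\int\phi\bar H_t$. Lemmas~\ref{lem:Pi} and~\ref{lem:shift} give
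\[
\Big|\E S_t-\int\phi\bar H_t\Big|\le C\ell^pn^{-1/2}\|\phi\|_1 .
\]

\emph{Fluctuation.} For $|s|\le3\ell$ we have $|\nu^{(j)}|\le\ell^d$. Each term of $w_s$ contains exactly $p$ factors $1/m(\nu^{(j)}_i)$, whatever the value of $K$. Hence $|W_t|\le\ell^d$ and $\E S_t^2\le\ell^d\|\phi\|_2^2$. The variables $S_t-\E[S_t\mid\F_{t-N}]$ are orthogonal at distances exceeding $N+q+1$, so their average has variance at most $\ell^d\|\phi\|_2^2/n$. The variable $\E[S_t\mid\F_{t-N}]$ is a function of $\X^0_{t-N}$ bounded by $\ell^d\|\phi\|_1$. Chebyshev's inequality and Lemma~\ref{lem:conc} finish the proof.
\end{proof}

\subsection{Asymptotic results for the feasible estimator}\label{sec:feasible}
\begin{lemma}\label{lem:a}
W.h.p., $|\hat a-a|\le\Delta_n:=\ell^dn^{-1/\min(\theta,2)}$.
\end{lemma}
\begin{proof}
Projection onto $\A$ at most doubles the error, so we ignore it.

Let $\theta\le2$. By Markov's inequality, w.h.p.\ at least $n/2$ times $t\le n$ satisfy $|\X_{t-1}|\le\ell$. At each such time, the conditional probability of $|X_t|\ge n^{1/\theta}/\ell$ given the past is at least $c\ell^\theta/n$. Hence $\tau$ exists w.h.p. It is a stopping time, so w.h.p.\ the next $p$ noises are at most $\ell$ in absolute value. Then $X_{\tau+k}=\sum_{j\le k}a_jX_{\tau+k-j}+O(\ell)$ and $|X_{\tau+k}|\le C|X_\tau|$ for $k\le p$. Induction on $k$ gives $|\hat a_k-a_k|\le C\ell^2n^{-1/\theta}$.

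Let $\theta>2$, and put $\iota=\psi-\Pi_{P_X}\psi$. For any unit vector $e$ there is $k<p$ with $|e^\top A^ke_1|\ge c$, because $M$ is invertible. With probability at least $c\ell^{-\theta}$, the term $A^ke_1\eps_{t-k}$ has norm in $[2.5\ell,3.5\ell]$, while the rest of $\X_t$ has norm at most a small multiple of $\ell$. On this event $\psi(\X_t)=\X_t/\ell$ and $|e^\top\X_t|\ge c\ell$. Since $\psi(x)x^\top$ is positive semidefinite,
\[
\int\psi(x)x^\top dP_X\succeq c\ell^{1-\theta}I .
\]
The support of $\psi$ has $P_X$-measure $O(\ell^{-\theta})$, so the coefficients of $\Pi_{P_X}\psi$ are $O(\ell^{-\theta})$ by Lemma~\ref{lem:Pi}. As $\int_{|x|\le2\ell}|x|\,dP_X=o(\ell)$, the matrix $\int\iota(x)x^\top dP_X$ has an inverse of norm at most $\ell^d$.

By Lemmas~\ref{lem:conc} and~\ref{lem:Pi}, w.h.p.\ $\|\hat\iota-\iota\|_\infty\le\ell^dn^{-1/2}$, and $n^{-1}\sum\hat\iota(\X_t)\X_t^\top$ also has an inverse of norm at most $\ell^d$. Moreover $n^{-1}\sum|V_{t+1}|\le\ell$ w.h.p. It remains to bound
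\[
\frac1n\sum\iota(\X_t)V_{t+1}=\frac1n\sum\iota(\X_t)(\eps_{t+1}-\E\eps_0)+\frac1n\sum\iota(\X_t)(Z_{t+1}+\E\eps_0).
\]
The first term averages martingale differences of bounded variance. The second has mean $O(Bn^{-1/2})$ by Lemma~\ref{lem:Pi}, and concentrates by Lemma~\ref{lem:conc}. Both are at most $\ell^dn^{-1/2}$ w.h.p.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define the $\F_{t-p}$-measurable variable
\[
D_t=\min\Big\{1,\ \Delta_n\max_{p\le j\le N+p}|X_{t-j}|\Big\}.
\]
Since $\min(1,x)\le x^\vartheta$, we have $\E D_t\le\ell^dn^{-1/2}$. Thus $n^{-1}\sum_{t=1}^{n+p}D_t\le\ell^dn^{-1/2}$ w.h.p. Work on this event and on the event of Lemma~\ref{lem:a}. Consider any function whose supremum norm and Lipschitz constant are at most $\ell^d$. Replacing its argument $\vv_t$ or $R_t$ by the estimated version changes it by at most $\ell^dD_t$. Replacing $V_t$ by $\hat V_t$ changes it by at most $\ell^dD_{t+p}$.

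Apply Lemma~\ref{lem:conc} at the $j/n$-quantiles of $Q$. W.h.p.\ the empirical distribution function of $V_1,\dots,V_n$ is uniformly within $\ell n^{-1/2}$ of that of $Q$. Let $\hat Q$ be the empirical law of the $\hat V_t$. Integration by parts and the preceding paragraph give
\begin{equation}\label{eq:Qhat}
\Big|\int\Psi\,d(\hat Q-Q)\Big|\le\ell^dn^{-1/2},
\end{equation}
simultaneously for all $\ell^d$-Lipschitz functions $\Psi$ supported in an interval of length $16\ell$.

For $|s|\le3\ell$, every integrand in the matrix of \eqref{eq:system} is such a function of each coordinate. We can therefore replace $Q$ by $\hat Q$ one coordinate at a time, using \eqref{eq:Qhat}. Next, the vectors $A^{-L}s$ and $\nu^{(j)}$ and the matrices $M_j$ are $\ell^d$-Lipschitz in $a\in\A$, and $|v|\le\ell^d$ on the relevant supports. Replacing $a$ by $\hat a$ thus changes $y$ and $\nu^{(j)}$ by at most $\ell^d\Delta_n=o(1)$. In particular $y$ stays bounded, so the basis functions and the integrands change by at most $\ell^d\Delta_n$.

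Hence the feasible and oracle matrices of \eqref{eq:system} differ by at most $\ell^dn^{-1/2}$, uniformly in $|s|\le3\ell$. By Lemma~\ref{lem:shift}, so do their solutions. Lemmas~\ref{lem:conc} and~\ref{lem:Pi} and the first paragraph give the same bound for the coefficients of $b$. Consequently, w.h.p.,
\[
|\hat W_t-W_t|\le\ell^d(n^{-1/2}+D_t),\qquad t=1,\dots,n .
\]
Since $\E[|\phi(\X_t)|\mid\F_{t-p}]\le\kappa^p\|\phi\|_1$, Markov's inequality shows that w.h.p.
\[
\frac1n\sum_{t=1}^n(n^{-1/2}+D_t)|\phi(\X_t)|\le\ell^dn^{-1/2}\|\phi\|_1 .
\]
Together with Lemma~\ref{lem:oracle}, this bounds the error of $\hat\mu_n(\phi)$ by $n^{2d\delta-1/2}\|\phi\|_2$ w.h.p. The exponent $d$ does not depend on $\delta$, so it suffices to take $2d\delta<\min(\eta,1/2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For (i), let $\phi$ be a bounded, compactly supported kernel of order $\lfloor\beta\rfloor$, centered at $x$, with bandwidth $n^{-1/(2\beta+p)}$. The smoothing bias and $n^{-1/2}\|\phi\|_2$ are both $O(n^{-\beta/(2\beta+p)})$. For (ii), $\mu_n$ is constant under the null hypothesis, so $\int\phi\mu_n=0$. Both claims then follow from Theorem~\ref{thm:main}.
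\end{proof}

\subsection{Non-identifiability}
\begin{proof}[Proof of Proposition~\ref{prop}]
(i) Let the $Z_t$ be independent fair signs and let $\eps^Y_t$ be uniform on $[0,1]$. Regard $V_t=X_t-a^\top\X_{t-1}$ as a function of $(X_t,\dots,X_{t-p})$, and set
\[
H_t=\1\Big\{\eps^Y_{t+1}\le\frac12+\frac{Z_t\,f(V_t+Z_t)}{2\{f(V_t+1)+f(V_t-1)\}}\Big\}.
\]
Given the path of $X$, the $Z_t$ are independent, and $Z_t=\pm1$ with probability proportional to $f(V_t\mp1)$. Thus $\E[Z_tf(V_t+Z_t)\mid X]=0$, and the $H_t$ are independent fair coins, independent of $X$. The model $H_t=\1\{\eps^Y_{t+1}\le1/2\}$ has the same observed law. In the first model, however, an intervention with $X_t-a^\top\X_{t-1}=v$ has mean response
\[
\frac12+\frac{f(v+1)-f(v-1)}{4\{f(v+1)+f(v-1)\}}.
\]
This differs from $1/2$ on a set of positive measure, because a density cannot be periodic.

(ii) Let $\tilde Z_t$ be the first coordinate of $\xi_t$. The process $G_t=\tilde Z_t-X_t/2$ is a linear filter of $Z-\eps$, so it is independent of $X$, which is a linear filter of $Z+\eps$. Let $G'$ be an independent copy of $G$. The non-causal model $Y_{t+1}=\tilde Z_t$ and the causal model $Y_{t+1}=X_t/2+G'_t$ give the same law of $(X,Y)$. Take $H_t=\1\{Y_{t+1}>0\}$.
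\end{proof}

\subsection{The minimax rate under feedback}
\begin{proof}[Proof of Theorem~\ref{thm:fb}]
Here $|\X_t-\X^0_t|\le C$ and $n=u^{p(\theta+1)+\theta+2}$.

\emph{Upper bound.} Condition on $U$. By \eqref{eq:block}, the innovations leading from $\X_{t-p}=\ww$ to $\X_t=x$ are $M^{-1}(x-A^p\ww)$. Taking $\ww=e_1$ and $x=0$ shows that $M^{-1}A^pe_1=(a_p,\dots,a_1)^\top$. Choose a Lipschitz function $\omega\ge0$ that equals one near $e_1$. Take its support to be a ball of radius at most $1/2$ around $e_1$ on which all coordinates of $M^{-1}A^p\ww$ are bounded away from zero, uniformly on $\A$. Put
\[
k(\ww)=u^{p(\theta+1)}\,\omega(\ww/u)\,f^{\otimes p}(-M^{-1}A^p\ww),\qquad
S_t=u^{p(\theta+1)}\,\omega(\X_{t-p}/u)\,\phi(\X_t)H_t .
\]
The function $k$ is bounded, and $\bar k:=\E k(\X^0_0)\asymp u^{-\theta}$. The lower bound on $\bar k$ comes from the event that $\eps_0/u$ is close to one and $\X^0_{-1}$ is bounded.

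Given $\F_{t-p}$ and $(\eps^Y_r)_{r\le t}$, the density of $\X_t$ at $x$ is $f^{\otimes p}(M^{-1}(x-A^p\X_{t-p})-z)$, where $z$ may depend on $x$ but $|z|\le B$. The bound on $f'$ and the Lipschitz property of $\omega$ give
\[
\E[S_t\mid\F_{t-p}]=k(\X^0_{t-p})\int\phi\bar H_t+O(1/u)\,\1\{|\X^0_{t-p}|\ge u/4\},\qquad
\E S_t^2\le Cu^{p(\theta+1)-\theta}.
\]
The variables $S_t-\E[S_t\mid\F_{t-p}]$ are orthogonal at distances exceeding $p+1$. Apply Markov's inequality to the remainder, Chebyshev's inequality to these differences, and Lemma~\ref{lem:conc} to the leading term. This gives
\[
\frac1{n\bar k}\sum_{t=1}^nS_t=\int\phi\mu_n+O_\PP\bigg(\frac1u+\sqrt{\frac{u^{p(\theta+1)+\theta}}n}+\frac{u^\theta\log^2n}{\sqrt n}\bigg)=\int\phi\mu_n+O_\PP(1/u).
\]
The same argument with $H_t\equiv1$ handles the denominator.

\emph{Lower bound.} We construct two models whose effects differ by a multiple of $1/u$, but whose observed transitions agree unless $p$ consecutive innovations are extreme. Fix $a\in\A$, let $f$ be the $t_\theta$ density, and let $\eps^Y_t$ be uniform on $[0,1]$. Put $r=B/4$. Choose $x_0$ such that, with $v(x)=M^{-1}(x-x_0)$, the set $I=\{x:|v(x)|\le r\}$ has $\int_I\phi>0$.

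Set $Z_t=0$ for $t\le0$, and divide positive time into blocks ending at $t=p,2p,\dots$. Each block has fresh independent hidden variables $\sigma,J,y,\upsilon$, uniform on $\{\pm1\}$, $\{1,\dots,p\}$, $[-r-1,r]$ and $[0,1]$ respectively.

For the block ending at $t$, put $\nu=M^{-1}(x_0-A^p\X_{t-p})$, so that its innovations are $\nu+v(\X_t)$. Let $i$ be the first index minimizing $|\nu_i|$. With $\operatorname{sgn}0=1$, define on $[-r,r]$
\[
z_+=-\operatorname{sgn}(\nu_i)B/2,\qquad z_-=2z_+,\qquad f_\pm(v)=f(\nu_i+v-z_\pm),\qquad\varrho=\frac{f_++f_-}{f_+-f_-}.
\]
Extend $\varrho$ linearly to $[-r-1,-r]$ with $\varrho(-r-1)=0$. The two arguments of $f$ have absolute values $\zeta$ and $\zeta+B/2$, where $B/4\le\zeta\le|\nu_i|+B$. For the $t_\theta$ density and $\zeta\ge B/4$, the function $\log\{f(\zeta)/f(\zeta+B/2)\}$ is positive, is of order $1/\zeta$, and has derivative $O(\zeta^{-2})$. Hence $|\varrho'|\le C(1+|\nu_i|)$ almost everywhere on $[-r-1,r]$.

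Let $\lambda=c_1/u$, and put
\[
e=-4p(2r+1)\,\lambda\,\sigma\,\varrho'(y)\,\1\{J=i,\ |\nu_i|\le u\},\qquad
\Delta(x)=\1\{x\in I\}\Big(\lambda+\frac\sigma4\,\1\{y\le v_J(x)\}\Big).
\]
For small $c_1$ we have $|e|\le1$ and $|\Delta|\le1/2$. In both models, set $Z_{t-i+1}=z_+$ if $\upsilon\le(1+e)/2$, and $Z_{t-i+1}=z_-$ otherwise. The other confounder values in the block are zero. At block ends,
\[
H_t=\1\{\eps^Y_{t+1}\le\tfrac12\}\ \text{ in Model 0},\qquad H_t=\1\{\eps^Y_{t+1}\le\tfrac12+\Delta(\X_t)\}\ \text{ in Model 1}.
\]
At other times $H_t=0$. The law of $X$ is the same in both models. The target $\int\phi\mu_n$ is deterministic in Model~0. In Model~1 it exceeds that value by $(\lambda/p)\int_I\phi+O_\PP(n^{-1/2})$, and $n^{-1/2}=o(\lambda)$.

Condition on the earlier blocks. For $x\in I$, the likelihood of $\X_t=x$, as a function of $(\sigma,J,y)$, is proportional to $1+e/\varrho(v_i(x))$. Averaging over $(\sigma,J,y)$ gives $\E e=0$, $\E\Delta(x)=\lambda$ and
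\[
\E[\Delta(x)e]=-\lambda\,\1\{|\nu_i|\le u\}\int_{-r-1}^{v_i(x)}\varrho'(y)\,dy=-\lambda\,\varrho(v_i(x))\,\1\{|\nu_i|\le u\}.
\]
In Model~1, therefore,
\[
\PP(H_t=1\mid\X_t,\text{ earlier blocks})=\tfrac12+\lambda\,\1\{\X_t\in I,\ \textstyle\min_j|\nu_j|>u\}.
\]
The event $\min_j|\nu_j|>u$ forces $|\X_{t-p}|\ge cu$, so it has probability $O(u^{-\theta})$. Given this event, $\X_t\in I$ has probability $O(u^{-p(\theta+1)})$. By the chain rule, the Kullback--Leibler divergence between the observed laws is at most
\[
Cn\lambda^2u^{-\theta-p(\theta+1)}=Cc_1^2 .
\]
For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/4$. Every test between the models then errs with probability at least $3/8$ in one of them. Thresholding an estimator midway between the two targets gives such a test. Hence in one model the estimation error is at least $(\lambda/3p)\int_I\phi$ with probability at least $3/8-o(1)$.
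\end{proof}

\end{document}
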